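# Hybrid Steepest-Descent Methods with Over-Relaxation: The Exact Threshold for Asymptotically Periodic Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $\kappa$-strict pseudo-contraction with a fixed point on a real Hilbert space, and let $F$ be continuous, strongly monotone and bounded on bounded sets. We study the method $x_{n+1}=(I-\mu\lambda_nF)(\alpha_nI+(1-\alpha_n)T)x_n$ without the usual restriction $\alpha_n\ge\kappa$. To every bounded sequence $\{\alpha_n\}$ with $\sup\alpha_n<1$ and $\alpha_{n+N}-\alpha_n\to0$ for some $N$, we attach a number $\kappa_*$, defined by periodic orbits. If $\kappa<\kappa_*$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\mu$ is small, the method converges strongly to the solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$. If $\kappa>\kappa_*$, it can be unbounded however small $\mu$ is. The case $\kappa=\kappa_*$ is not decided. We compute $\kappa_*$ for a class of sequences that includes all those of period two, and give a sufficient condition for aperiodic parameters.

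## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $\mathrm{VI}(C,F)$, which goes back to Stampacchia [1], asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Yamada [2] introduced the hybrid steepest-descent method for the case where $C$ is the fixed point set of a nonexpansive mapping and $F$ is Lipschitzian and strongly monotone. He and Xu [3] allowed $F$ to be boundedly Lipschitzian. He and Liang [4] then treated $C=\mathrm{Fix}(T)$ for a $\kappa$-strict pseudo-contraction $T$, using the scheme

$$x_{n+1}=(I-\mu\lambda_nF)T_{\alpha_n}x_n,\qquad T_\alpha=\alpha I+(1-\alpha)T.\tag{1.2}$$

They require $\alpha_n\ge\kappa$, which makes every $T_{\alpha_n}$ nonexpansive, and they require $\{\alpha_n\}$ and $\{\lambda_n\}$ to vary slowly.

It is known that slow variation can be dropped for averaged or strongly quasi-nonexpansive mappings [5–8], which corresponds to keeping $\alpha_n$ above $\kappa$ by a fixed margin. Continuous operators $F$ are treated in Euclidean space in [9]. In these works the relaxed mapping never increases the distance to a fixed point. The same is true in the convergence theorem of Marino and Xu [10] for Mann's iteration.

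Longer steps have been studied in two other settings. Combettes and Madariaga [11] allow random relaxations outside the classical interval, under a condition on their expectation. Grimmer [12] uses periodic long steps in gradient descent for smooth convex functions. Neither covers deterministic parameters $\alpha_n<\kappa$ in (1.2).

The purpose of this paper is to find what replaces the condition $\alpha_n\ge\kappa$. We consider bounded sequences with $\sup\alpha_n<1$ and $\alpha_{n+N}-\alpha_n\to0$. All sequences admitted in [4] have this property with $N=1$. For this class we determine a threshold $\kappa_*$: the method converges for $\kappa<\kappa_*$ and small $\mu$ (Theorem 3.2), and it can diverge for $\kappa>\kappa_*$ (Theorem 3.3). We do not decide the case of equality.

For every nonconstant periodic sequence, $\kappa_*$ is strictly larger than $\min\alpha_n$. If the parameters alternate between $a$ and $b$, then

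$$\kappa_*=\frac{a(1-a)+b(1-b)}{2-a-b}.$$

For longer periods $\kappa_*$ can be smaller than the corresponding weighted mean, and linear mappings do not detect this (Example 4.2).

The threshold is defined by cycles. Cycles are used as certificates of divergence by Goujaud, Dieuleveut and Taylor [13], who also ask when divergence must be accompanied by a cycle. Seiler and Carrasco [14] and Kharitenko and Scherer [15] construct destabilizing nonlinearities for time-invariant Lur'e systems. We borrow from this literature the idea of interpolating an operator through a finite orbit. Our averaging over shifts is in the spirit of [16], and our last-index argument is related to that of [6]. The main new tool is Lemma 2.6, which turns a stationary, possibly unbounded, orbit into a finite cycle.

We use the following definitions.

(1) $F$ is *boundedly Lipschitzian* if it is Lipschitzian on each bounded set. Such an operator is continuous and bounded on bounded sets.

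(2) $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(3) $T:H\to H$ is a *$\kappa$-strict pseudo-contraction*, where $\kappa<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H.$$

Negative values of $\kappa$ and of $\alpha_n$ are allowed.

Our notation is as follows:

(i) $\to$ and $\rightharpoonup$ denote strong and weak convergence;

(ii) $A=I-T$ and $\theta=1-\kappa$.

## 2. Preliminaries

Expanding the square shows that $T$ is a $\kappa$-strict pseudo-contraction if and only if

$$2\langle Ax-Ay,x-y\rangle\ge\theta\|Ax-Ay\|^2,\quad\forall x,y\in H.\tag{2.1}$$

Thus $(\theta/2)A$ is firmly nonexpansive, $A$ is $(2/\theta)$-Lipschitzian, and $T_\kappa=I-\theta A$ is nonexpansive. The first lemma is the demiclosedness principle applied to $T_\kappa$.

**Lemma 2.1** (see [17]). *For a $\kappa$-strict pseudo-contraction $T$, the set $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $x\in\mathrm{Fix}(T)$.*

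**Lemma 2.2** (see [18, Chapter III]). *If $F$ is continuous and strongly monotone, then (1.1) has exactly one solution.*

The next lemma restates the extension theorem for firmly nonexpansive mappings with localized range.

**Lemma 2.3** (see [19]). *Let a nonempty family of pairs $(x_i,g_i)$ in $H\times H$ satisfy $2\langle g_i-g_j,x_i-x_j\rangle\ge\theta\|g_i-g_j\|^2$ for all $i,j$. Then there is a $\kappa$-strict pseudo-contraction $T:H\to H$ such that $Ax_i=g_i$ for all $i$ and the range of $A$ lies in the closed convex hull of the $g_i$.*

**Lemma 2.4.** *Let $T$ be a $\kappa$-strict pseudo-contraction, $h>0$ and $y=x-hAx$. Then*

(i) $\|y-p\|^2\le\|x-p\|^2-h(\theta-h)\|Ax\|^2$ *for all $p\in\mathrm{Fix}(T)$;*

(ii) $\|Ay\|\le\max\{1,2h/\theta-1\}\|Ax\|$.

*Proof.* For (i), expand the square and apply (2.1) to $x,p$. For (ii), put $t=h/\theta$. Inequality (2.1) for $x,y$ reads $\|Ay-(1-t)Ax\|\le t\|Ax\|$. Hence $\|Ay\|\le(t+|1-t|)\|Ax\|$. □

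A *word* is a vector $a=(a_0,\dots,a_{N-1})$ with entries less than $1$, extended periodically to $\mathbb Z$. A *$(\kappa,a)$-cycle* is a nonconstant periodic sequence $\{x_k\}$ in some real Hilbert space such that $x_{k+1}=T_{a_k}x_k$ for some $\kappa$-strict pseudo-contraction $T$. We always take its period to be a multiple of $N$. Define

$$\kappa_c(a)=\inf\{\kappa<1:\text{ a }(\kappa,a)\text{-cycle exists}\}.\tag{2.2}$$

Proposition 4.1 will show that $\min a_k\le\kappa_c(a)\le\max a_k$.

For the rest of this section fix a word $a$, and put $h_k=1-a_k$ and $d_k^\theta=h_k(\theta-h_k)$. For a sequence $g=\{g_k\}_{k\in\mathbb Z}$ in a Hilbert space and $i<j$, set

$$C^\theta_{ij}(g)=2\Big\langle g_i-g_j,\sum_{k=i}^{j-1}h_kg_k\Big\rangle-\theta\|g_i-g_j\|^2.\tag{2.3}$$

If $x_{k+1}=x_k-h_kg_k$, the sum in (2.3) is $x_i-x_j$. So $C_{ij}^\theta(g)\ge0$ is inequality (2.1) for the pairs $(x_i,g_i)$ and $(x_j,g_j)$. The expression $C^\theta_{ij}$ is additive over orthogonal direct sums. We call $g$ *stationary* if $\langle g_{i+N},g_{j+N}\rangle=\langle g_i,g_j\rangle$ for all $i,j$.

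**Lemma 2.5.** *Let $Q$ be a multiple of $N$, and let $g$ be $Q$-periodic with $\sum_{k=0}^{Q-1}h_kg_k=0$. Let $x_{k+1}=x_k-h_kg_k$ and $\Lambda=\sum_{k=0}^{Q-1}h_k$. Then*

$$2\sum_{k=0}^{Q-1}h_k\langle g_k,x_k\rangle=\sum_{k=0}^{Q-1}h_k^2\|g_k\|^2,\qquad\sum_{0\le i<j<Q}h_ih_jC^\theta_{ij}(g)=-\Lambda\sum_{k=0}^{Q-1}d^\theta_k\|g_k\|^2.$$

*In particular, along a $(\kappa,a)$-cycle of period $Q$ we have $\sum_{k=0}^{Q-1}d_k^\theta\|Ax_k\|^2\le0$.*

*Proof.* The first identity follows by summing $\|x_{k+1}\|^2-\|x_k\|^2$ over a period. Since $\sum h_kg_k=0$, the left side of the second equals $\Lambda\sum_kh_k(2\langle g_k,x_k\rangle-\theta\|g_k\|^2)$. Now use the first identity. □

**Lemma 2.6.** *Let $\theta>0$, and let $g\ne0$ be stationary with*

$$C^\theta_{ij}(g)\ge0\quad(i<j),\qquad\sum_{k=0}^{N-1}d^\theta_k\|g_k\|^2\le0.\tag{2.4}$$

*Then for every $\theta'\in(0,\theta)$ there are a multiple $Q\ge2$ of $N$ and a $Q$-periodic sequence $\hat g$ in a Euclidean space such that*

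$$\sum_{k=0}^{Q-1}h_k\hat g_k=0,\qquad C^{\theta'}_{ij}(\hat g)>0\quad(0\le i<j<Q).\tag{2.5}$$

*Consequently $\kappa_c(a)\le1-\theta$.*

*Proof.* The last assertion follows from (2.5) and Lemma 2.3. We prove (2.5) in three steps, writing $C_{ij}=C_{ij}^{\theta'}$.

(1) *There is a stationary sequence with $C_{ij}\ge c>0$ for all $i<j$.*

By (2.4), $\sum_{k=0}^{N-1}d_k^{\theta'}\|g_k\|^2<0$. Grouping the terms by the value of $\|g_k\|$, we find $\rho>0$ such that the $N$-periodic set $E=\{k:\|g_k\|=\rho\}$ satisfies

$$\sum_{k\in E,\ 0\le k<N}d_k^{\theta'}<0.\tag{2.6}$$

We have $C_{ij}(g)\ge(\theta-\theta')\|g_i-g_j\|^2\ge0$. This has a positive lower bound over the pairs with exactly one index in $E$. It therefore suffices to find a stationary $f$ for which $C_{ij}(f)$ is bounded over all pairs and has a positive lower bound over the remaining pairs. Then $g\oplus\sigma f$ works for small $\sigma>0$.

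Consider the open disc $\Delta=\{\zeta\in\mathbb C:2\operatorname{Re}\zeta>\theta'|\zeta|^2\}$. On its boundary,

$$|1-h_k\zeta|^2=1-d_k^{\theta'}|\zeta|^2.$$

By (2.6), the product $\prod_{k\in E,\,0\le k<N}|1-h_k\zeta|$ exceeds $1$ at small nonzero boundary points, and hence at some point of $\Delta$. It is less than $1$ for small real $\zeta>0$.

Put $\zeta_k=\zeta$ for $k\in E$ and $\zeta_k=\gamma$ for $k\notin E$. Here $\gamma\in\Delta$ is a fixed real number, so small that $\gamma h_k<1$ for all $k$ and that the polynomial

$$\Phi(\zeta)=\prod_{k=0}^{N-1}(1-h_k\zeta_k)$$

still takes values of modulus both greater and less than $1$ on $\Delta$. The open connected set $\Phi(\Delta)$ then contains an arc of the unit circle. Avoiding the critical values, choose a nondegenerate closed arc $\Gamma$ on which $\Phi$ has a continuous right inverse $z\mapsto\zeta(z)\in\Delta$.

Regard the $\zeta_k$ as functions on $\Gamma$, and regard $L^2(\Gamma)$ as a real Hilbert space. The factors $1-h_k\zeta_k$ do not vanish on $\Gamma$, so we can define

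$$\varphi_0=1,\qquad\varphi_{k+1}=(1-h_k\zeta_k)\varphi_k,\qquad f_k=\zeta_k\varphi_k\quad(k\in\mathbb Z).$$

Then $\varphi_{k+N}=z\varphi_k$, so $\varphi$ and $f$ are stationary. Also $\sum_{k=i}^{j-1}h_kf_k=\varphi_i-\varphi_j$, so $C_{ij}(f)$ is bounded. If $i,j$ are both in $E$ or both outside $E$, then

$$C_{ij}(f)=\int_\Gamma\big(2\operatorname{Re}\zeta_i-\theta'|\zeta_i|^2\big)|\varphi_i-\varphi_j|^2\ge c_1\|\varphi_i-\varphi_j\|^2,$$

where $c_1>0$ because $\zeta(\Gamma)\cup\{\gamma\}$ is a compact subset of $\Delta$.

For $i<j$, the quotient $\varphi_j/\varphi_i$ is either a nonconstant polynomial in $\zeta$ or a constant in $(0,1)$. Hence $\varphi_i\ne\varphi_j$. By the Riemann–Lebesgue lemma, $\langle\varphi_i,\varphi_j\rangle\to0$ as $j-i\to\infty$. With stationarity this gives $\inf_{i<j}\|\varphi_i-\varphi_j\|>0$, as required.

From now on $g$ denotes the sequence obtained in this step.

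(2) *We remove the long-range correlations.*

On the closed span of $g$ there is an orthogonal operator $U$ with $Ug_k=g_{k+N}$. Write $g_k=v_k+w_k$, where $v_k$ is the projection of $g_k$ onto $\ker(U-I)$. Then $v$ is $N$-periodic, $w$ is stationary, and $C_{ij}(g)=C_{ij}(v)+C_{ij}(w)$. The mean ergodic theorem gives

$$\sup_{k\in\mathbb Z}\ \max_{1\le m\le L}\Big\|\sum_{l=0}^{m-1}w_{k+lN}\Big\|=o(L)\quad(L\to\infty).\tag{2.7}$$

Let $\bar v=\sum_{k=0}^{N-1}h_kv_k$. Divide $C_{i,j+lN}(g)\ge0$ by $l$ and let $l\to\infty$. This gives $\langle v_i-v_j,\bar v\rangle\ge0$ for all $i,j$, so all these numbers are zero. Consequently $C_{ij}(v)$ depends only on the residues of $i$ and $j$ modulo $N$.

Let $\omega_k=L^{-1/2}\mathbf 1_{[k,k+L)}\in\ell^2(\mathbb Z)$ and $w'_k=w_k\otimes\omega_k$. The sequence $w'$ is stationary, and

$$\langle\omega_i,\omega_k\rangle=L^{-1}\#\{1\le\tau\le L:\tau>|i-k|\}.$$

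Therefore $C_{ij}(w')=L^{-1}\sum_{\tau=1}^LC_{ij}^{[\tau]}$, where $C_{ij}^{[\tau]}$ is obtained by expanding $C_{ij}(w)$ and deleting all inner products whose indices differ by at least $\tau$. If $\tau>j-i$, nothing is deleted. If $\tau\le j-i$, then

$$C_{ij}^{[\tau]}=2\sum_{k=i}^{i+\tau-1}h_k\langle w_i,w_k\rangle-2\sum_{k=j-\tau+1}^{j-1}h_k\langle w_j,w_k\rangle-\theta'\big(\|w_i\|^2+\|w_j\|^2\big).$$

In this case choose $\tau'\in[\tau,\tau+N)$ with $\tau'\equiv j-i\pmod N$. Then $C_{i,i+\tau'}(v)=C_{ij}(v)$, and by stationarity

$$\begin{aligned}C_{i,i+\tau'}(w)-C_{ij}^{[\tau]}={}&2\sum_{l=0}^{\tau'-\tau-1}h_{i+\tau+l}\langle w_i,w_{i+\tau+l}\rangle\\&-2\sum_{l=0}^{\tau'-\tau}h_{j-\tau-l}\langle w_j,w_{j-\tau-l}\rangle+2\theta'\langle w_i,w_{i+\tau'}\rangle.\end{aligned}$$

The right side is a combination of the numbers $\langle w_i,w_{i+\tau+l}\rangle$ and $\langle w_j,w_{j-\tau-l}\rangle$, $0\le l<N$, with bounded coefficients that are $N$-periodic in $\tau$. By (2.7), its sum over $1\le\tau\le\min\{L,j-i\}$ is $o(L)$, uniformly in $i,j$. Since $C_{i,i+\tau'}(g)\ge c$ and $C_{ij}(g)\ge c$, we can fix $L$ such that

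$$C_{ij}(v\oplus w')\ge c/2\quad(i<j).\tag{2.8}$$

Note that $w'_i\perp w'_k$ whenever $|i-k|\ge L$.

(3) *We close the orbit.*

Let $Q>2L$ be a multiple of $N$. The matrix with entries $\sum_{l\in\mathbb Z}\langle w'_i,w'_{k+lQ}\rangle$ is $Q$-periodic in both indices. It is positive semidefinite, being the limit as $m\to\infty$ of the Gram matrices of the vectors $m^{-1/2}\sum_{l=0}^{m-1}w'_{i+lQ}$. It is therefore the Gram matrix of a $Q$-periodic sequence $w''$ in $\mathbb R^Q$.

Put $g''=v\oplus w''$, which spans a finite-dimensional space. Since $\langle w''_i,w''_k\rangle=\langle w'_i,w'_k\rangle$ for $|i-k|\le Q-L$, inequality (2.8) gives

$$C_{ij}(g'')\ge c/2\quad(0<j-i\le Q-L).$$

Among any $Q$ consecutive terms of $w''$, at most $2L$ fail to be orthogonal to a given $w''_i$. Also $C_{ij}(v)$ takes only finitely many values. Hence $|C_{ij}(g'')|\le B$ for $0<j-i<Q$, with $B$ independent of $Q$.

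Let $\Lambda=\sum_{k=0}^{Q-1}h_k$ and $\hat g_i=g''_i-\Lambda^{-1}\sum_{k=0}^{Q-1}h_kg''_k$. The first condition in (2.5) holds. For $0\le i<j<Q$, substitution in (2.3) gives

$$C_{ij}(\hat g)=(1-t)C_{ij}(g'')+tC_{j,i+Q}(g''),\qquad t=\Lambda^{-1}\sum_{k=i}^{j-1}h_k.$$

If $L\le j-i\le Q-L$, both $C_{ij}(g'')$ and $C_{j,i+Q}(g'')$ are at least $c/2$. Otherwise one of them is at least $c/2$, and the other is at least $-B$ and has weight $O(L/Q)$. Thus (2.5) holds for large $Q$. □

**Lemma 2.7.** *Let $\kappa_c(a)<\kappa<1$. There are a $\kappa$-strict pseudo-contraction $T$ on a Euclidean space with $T0=0$, nonzero vectors $z_k$ $(k\ge0)$, an integer $Q\ge1$ and $\rho>1$ such that*

$$z_{k+Q}=\rho z_k,\qquad T_{a_k}(sz_k)=sz_{k+1}\quad(s\ge0,\ k\ge0).$$

*Proof.* There is a $(\kappa_1,a)$-cycle with $\kappa_1<\kappa$. By Lemma 2.5, its residuals $Ax_k$ satisfy (2.4) with $1-\kappa_1$ in place of $\theta$ and with its period in place of $N$. Lemma 2.6 then gives a $Q$-periodic sequence $g$ with $\sum_{k=0}^{Q-1}h_kg_k=0$ and $C^\theta_{ij}(g)>0$ for $0\le i<j<Q$.

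Starting from $x_0=0$ and $\xi_0=0$, define

$$x_{k+1}=x_k-h_kg_k,\qquad\gamma_k=\tfrac\theta2\|g_k\|^2-\langle g_k,x_k\rangle+\varepsilon,\qquad\xi_{k+1}=\xi_k-h_k\gamma_k.$$

By Lemma 2.5, $\sum_{k=0}^{Q-1}d_k^\theta\|g_k\|^2<0$ and

$$\xi_Q=-\tfrac12\sum_{k=0}^{Q-1}d_k^\theta\|g_k\|^2-\varepsilon\Lambda.$$

Fix $\varepsilon>0$ so small that $\xi_Q>0$ and $4\varepsilon<C^\theta_{ij}(g)$ for $0\le i<j<Q$. For $M>0$ and $0\le k\le Q$ put

$$z_k=(x_k,\ M+\xi_k/M),\qquad G_k=(g_k,\ \gamma_k/M).$$

Then $z_{k+1}=z_k-h_kG_k$ for $0\le k<Q$, and $z_Q=\rho z_0$ with $\rho=1+\xi_Q/M^2>1$.

Let $K_{ij}=\langle G_i,z_j\rangle+\langle G_j,z_i\rangle-\theta\langle G_i,G_j\rangle$. As $M\to\infty$,

$$K_{ii}\to2\varepsilon,\qquad K_{ij}\to2\varepsilon-\tfrac12C^\theta_{ij}(g)<0\quad(0\le i<j<Q).$$

Fix $M$ so large that these signs hold. Then $z_i\ne0$, and for $s,t\ge0$ and $0\le i,j<Q$,

$$2\langle sG_i-tG_j,sz_i-tz_j\rangle-\theta\|sG_i-tG_j\|^2=s^2K_{ii}+t^2K_{jj}-2stK_{ij}\ge0.$$

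Apply Lemma 2.3 to all the pairs $(sz_i,sG_i)$, and extend the sequence by $z_{k+Q}=\rho z_k$. □

## 3. The Exact Threshold for the Hybrid Iterative Algorithm

The result to be improved is the following.

**Theorem 3.1** (see [4]). *Let $T$ be a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, and let $F$ be boundedly Lipschitzian and $\eta$-strongly monotone. Let $x_0\in\mathrm{Fix}(T)$ and $0<\mu<\eta/\widehat L^2$, where $\widehat L$ is the Lipschitz constant of $F$ on the closed ball with center $x_0$ and radius $2\|Fx_0\|/\eta$. Suppose that $\kappa\le\alpha_n\le\alpha<1$ and that $\{\lambda_n\}\subset(0,1)$ satisfies*

(i) $\lambda_n\to0$;

(ii) $\sum\lambda_n=\infty$;

(iii) *either both sequences have bounded variation, or $\lambda_{n-1}/\lambda_n\to1$ and $|\alpha_n-\alpha_{n-1}|/\lambda_n\to0$.*

*Then (1.2) converges strongly to the solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

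In this section we assume only that, for some integer $N\ge1$,

$$-\infty<\inf_n\alpha_n\le\sup_n\alpha_n<1,\qquad\alpha_{n+N}-\alpha_n\to0.\tag{3.1}$$

Let $\Omega$ be the set of cluster points of the words $(\alpha_{jN},\dots,\alpha_{jN+N-1})$ as $j\to\infty$, and define

$$\kappa_*=\inf_{a\in\Omega}\kappa_c(a).\tag{3.2}$$

**Theorem 3.2.** *Assume (3.1) and $\kappa<\kappa_*$. Let $T:H\to H$ be a $\kappa$-strict pseudo-contraction and $p\in\mathrm{Fix}(T)$. Let $F:H\to H$ be continuous, $\eta$-strongly monotone and bounded on bounded sets. Let $\{\lambda_n\}\subset(0,1)$ satisfy (i) and (ii), and let $x_0\in H$. Then the sequence (1.2) has the following properties.*

(a) *It is bounded whenever $0<\mu\le\mu_0$. Here $\mu_0>0$ depends only on $\kappa$, $\{\alpha_n\}$, $\eta$, $\|x_0-p\|$ and upper bounds for $\|F\|$ on balls centered at $p$.*

(b) *For any $\mu>0$, if it is bounded, then it converges strongly to the unique solution $x^*$ of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

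*Proof.* Put

$$h_k=1-\alpha_k,\qquad d_k=h_k(\theta-h_k),\qquad\bar h=\sup_kh_k,\qquad\bar d=\sup_k|d_k|.$$

The proof has five steps. In the first three, $T$ is an arbitrary $\kappa$-strict pseudo-contraction on an arbitrary Hilbert space, $\{x_k\}$ is an arbitrary sequence, and

$$g_k=Ax_k,\qquad r_k=\|g_k\|,\qquad y_k=x_k-h_kg_k,\qquad e_k=x_{k+1}-y_k.$$

The constants in these steps depend only on $\kappa$ and $\{\alpha_n\}$.

(1) *There is an integer $\ell\ge1$ with the following property. For each $L\ge1$ there is $s_0\ge\ell$ such that, for all $s\ge s_0$,*

$$\sum_{k=s}^{s+L-1}\Big(d_k-\frac1\ell\Big)r_k^2+\ell\Big(B_s+B_{s+L}+\sum_{k=s-\ell}^{s+L+\ell}\|e_k\|^2\Big)\ge0,\tag{3.3}$$

*where $B_s=\sum_{|k-s|\le\ell}r_k^2$.*

Suppose not. Then for every $\ell$ there is an $L$ for which (3.3) fails at arbitrarily large $s$, for suitable $T$ and $\{x_k\}$. By (3.1) we can choose such an $s\ge2\ell$ for which $|\alpha_k-\alpha_{k'}|\le1/\ell$ whenever $k,k'\in[s-\ell,s+L+\ell]$ and $k\equiv k'\pmod N$.

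Replacing $x_k$ by $\rho x_k$ and $T$ by $\rho T(\cdot/\rho)$, we may assume that $\sum_{k=s}^{s+L-1}r_k^2=1$. Then

$$\sum_{k=s}^{s+L-1}d_kr_k^2<\frac1\ell,\qquad B_s+B_{s+L}+\sum_{k=s-\ell}^{s+L+\ell}\|e_k\|^2\le\frac{\bar d+1}{\ell}.\tag{3.4}$$

In particular $L>\ell$ for large $\ell$. Let $J$ be the set of multiples of $N$ in $[s,s+L)$. For $|i|\le\ell$, define vectors in $H^J$ by

$$G_i=(g_{n+i})_{n\in J},\qquad X_i=(x_{n+i})_{n\in J}.$$

Let $\ell\to\infty$ along a subsequence such that all the bounded numbers $\langle G_i,G_j\rangle$ converge and, for some $a\in\Omega$, $\alpha_{n+i}\to a_i$ uniformly in $n\in J$ for each $i$. The limiting matrix is the Gram matrix of a sequence $\{\tilde g_i\}_{i\in\mathbb Z}$ in a Hilbert space.

The difference $\langle G_{i+N},G_{j+N}\rangle-\langle G_i,G_j\rangle$ consists of two boundary terms, which tend to zero by (3.4). So $\tilde g$ is stationary. Again by (3.4),

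$$\sum_{i=0}^{N-1}\|\tilde g_i\|^2=1,\qquad\sum_{i=0}^{N-1}(1-a_i)(a_i-\kappa)\|\tilde g_i\|^2\le0.$$

For fixed $i<j$, we have $X_i-X_j=\sum_{k=i}^{j-1}(1-a_k)G_k+o(1)$ in norm. Summing (2.1) over $J$ gives

$$2\langle G_i-G_j,X_i-X_j\rangle\ge\theta\|G_i-G_j\|^2.$$

Hence $C^\theta_{ij}(\tilde g)\ge0$ for the word $a$. Lemma 2.6 now gives $\kappa_c(a)\le\kappa$, contrary to $\kappa<\kappa_*$.

(2) *There are $\delta,K_0>0$ and an integer $q\ge1$ such that, for all $0\le m\le n$,*

$$\sum_{k=m}^{n-1}(d_k-\delta)r_k^2\ge-K_0\Big(r_m^2+\sum_{k=m}^{n-1}\|e_k\|^2+\sum_{k=\max\{m,n-q\}}^{n-1}r_k^2\Big).\tag{3.5}$$

Take $L=4\ell^2(2\ell+1)$, $\delta=1/(2\ell)$ and $q=s_0+L+\ell$. Sum (3.3) over all $s\ge s_0$ with $[s-\ell,s+L+\ell]\subset[m,n-1]$, and divide by $L$.

Each $k$ with $m+q\le k<n-q$ occurs in exactly $L$ of the first sums. Every $k$ occurs in at most $2(2\ell+1)$ of the terms $B_s,B_{s+L}$, and in at most $L+2\ell+1$ of the error sums. Since $2\ell(2\ell+1)/L=\delta$, we obtain (3.5), except that the values $r_k^2$ with $m\le k<\min\{m+q,n\}$ also appear in the parentheses on the right. These values are bounded by a constant times $r_m^2+\sum_{k=m}^{n-1}\|e_k\|^2$, because

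$$r_{k+1}\le(1+2\bar h/\theta)r_k+(2/\theta)\|e_k\|.$$

(3) *There are $c,K>0$ such that, for $p\in\mathrm{Fix}(T)$ and $0\le m\le n$,*

$$c\Big(\|x_n-p\|^2+\sum_{k=m}^{n-1}r_k^2\Big)\le K\|x_m-p\|^2+\sum_{k=m}^{n-1}\big(2\langle e_k,y_k-p\rangle+K\|e_k\|^2\big).\tag{3.6}$$

Take $K=1+K_0+4K_0/\theta^2$, and denote the right side of (3.6) by $Z$. By Lemma 2.4(i),

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-d_kr_k^2+2\langle e_k,y_k-p\rangle+\|e_k\|^2.$$

Summing, and using (3.5) and $r_m\le(2/\theta)\|x_m-p\|$, we get

$$\|x_n-p\|^2+\delta\sum_{k=m}^{n-1}r_k^2\le Z+K_0\sum_{k=\max\{m,n-q\}}^{n-1}r_k^2.\tag{3.7}$$

It remains to control the last sum. By Lemma 2.3 there is a $\kappa$-strict pseudo-contraction $\widetilde T$ that agrees with $T$ at $p,x_0,\dots,x_n$ and for which $I-\widetilde T$ has bounded range. Continue $x_0,\dots,x_n$ by $\tilde x_{k+1}=\widetilde T_{\alpha_k}\tilde x_k$ for $k\ge n$. The residuals $\tilde r_k$ of this sequence are bounded, and its errors vanish for $k\ge n$.

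Apply (3.7) to this sequence on $[m,n']$, with $n'\ge n$. The value of $Z$ is unchanged, and the last sum is bounded independently of $n'$. Hence $\sum\tilde r_k^2<\infty$, so the last sum tends to zero as $n'\to\infty$. It follows that

$$\delta\sum_{k=m}^{n-1}r_k^2\le Z.$$

Substituting this into (3.7) proves (3.6) with $c=\min\{1,\delta\}/(1+K_0/\delta)$.

(4) *Proof of (a).*

Now let $\{x_k\}$ be given by (1.2), so that $e_k=-t_kFy_k$ with $t_k=\mu\lambda_k$. Put $D_k=\|x_k-p\|^2$. We have

$$\|y_k-p\|^2\ge\tfrac12D_k-\bar h^2r_k^2,\tag{3.8}$$

and strong monotonicity gives

$$-2\langle Fy_k,y_k-p\rangle\le\|Fp\|^2/\eta-\eta\|y_k-p\|^2.$$

Let $n\ge1$, and suppose that for all $k<n$,

$$t_k\le1,\qquad t_k\eta\bar h^2\le c,\qquad t_k\|Fy_k\|^2\le1.\tag{3.9}$$

With $B=K+\|Fp\|^2/\eta$, inequality (3.6) then yields

$$cD_n\le KD_m+\sum_{k=m}^{n-1}t_k\Big(B-\frac\eta2D_k\Big)\quad(0\le m<n).$$

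Let $b=\max\{D_0,2B/\eta\}$, and take for $m$ the last index before $n$ with $D_m\le b$. The terms with $k>m$ are negative, so

$$D_n\le R^2:=\max\{b,(Kb+B)/c\}.$$

Let $M>0$ bound $\|F\|$ on the closed ball with center $p$ and radius $(1+2\bar h/\theta)R$. This ball contains $y_k$ whenever $D_k\le R^2$. Put

$$\mu_0=\min\{1,\ c/(\eta\bar h^2),\ 1/M^2\}.$$

For $\mu\le\mu_0$, induction gives (3.9) and $D_n\le R^2$ for all $n$.

(5) *Proof of (b).*

The solution $x^*$ exists by Lemmas 2.1 and 2.2. Take $p=x^*$. The sequences $\{y_k\}$ and $\{Fy_k\}$ are bounded. Given $\varepsilon>0$, there is a constant $C_\varepsilon$ such that, for all large $k$,

$$-2\langle Fx^*,y_k-x^*\rangle\le\varepsilon+C_\varepsilon r_k^2.\tag{3.10}$$

Indeed, otherwise there is a subsequence along which $r_k\to0$ and the left side exceeds $\varepsilon$. Along a further subsequence, $x_k$ and $y_k$ converge weakly to the same point. By Lemma 2.1 this point lies in $\mathrm{Fix}(T)$, which contradicts (1.1).

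Strong monotonicity, (3.8), (3.10) and $t_k\to0$ show that there is $m_0$ such that, for $k\ge m_0$, we have $t_k\le1$ and

$$2\langle e_k,y_k-x^*\rangle+K\|e_k\|^2\le t_k(2\varepsilon-\eta D_k)+cr_k^2.$$

By (3.6),

$$cD_n\le KD_m+\sum_{k=m}^{n-1}t_k(2\varepsilon-\eta D_k)\quad(m_0\le m<n).$$

Since $D_n\ge0$ and $\sum t_k=\infty$, some $m\ge m_0$ satisfies $D_m\le3\varepsilon/\eta$. For every larger $n$, use the last such index before $n$. This gives $cD_n\le(3K/\eta+2)\varepsilon$. Since $c$ and $K$ do not depend on $\varepsilon$, we conclude that $x_n\to x^*$. □

The threshold cannot be raised, even for Lipschitzian $F$ and a starting point in $\mathrm{Fix}(T)$.

**Theorem 3.3.** *Assume (3.1) and $\kappa_*<\kappa<1$.*

(a) *There are a separable Hilbert space, a $\kappa$-strict pseudo-contraction $T$ on it and $x_0\in\mathrm{Fix}(T)$ with the following property. For every $\mu\in(0,1/2]$, the sequence (1.2) is unbounded for some $2$-Lipschitzian, $\frac12$-strongly monotone $F$ with $F0=0$ and some $\{\lambda_n\}\subset(0,1)$ of bounded variation satisfying (i) and (ii).*

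(b) *If $\{\alpha_n\}$ is $N$-periodic, there are a $\kappa$-strict pseudo-contraction $T$ on a Euclidean space with $T0=0$, and a point $x_0$, such that for $F=I$ we have $\|x_n\|\to\infty$ whenever $0<\mu\lambda_n<1$ and $\lambda_n\to0$.*

*Proof.* Choose $a\in\Omega$ with $\kappa_c(a)<\kappa$. Let $S:V\to V$ and $\{z_k\}$ be the mapping and the vectors given by Lemma 2.7, scaled so that $\|z_0\|=1$.

For (b), take $T=S$ and $x_0=z_0$. Then $x_n=\prod_{k<n}(1-\mu\lambda_k)\,z_n$. The product decays subexponentially, while $\|z_n\|$ grows exponentially.

For (a), take

$$H=\mathbb R\oplus\ell^2(V),\qquad T(s,(v^j)_{j\ge1})=(s,(Sv^j)_{j\ge1}),\qquad x_0=(1,0).$$

Put $\sigma_j=\mu2^{-j-1}e^{-j-1}$, and choose $\ell_j\ge1$ with $\mu2^{-j}\sigma_j\|z_{\ell_j}\|>j$. Below we shall select multiples $n_j$ of $N$ with $n_1\ge2$ and $n_{j+1}-2^{j+1}>n_j+\ell_j$. Define

$$\lambda_n=2^{-n-2}+\sum_{j\ge1}2^{-j}\mathbf 1_{[n_j-2^j,\,n_j)}(n),\qquad t_n=\mu\lambda_n,\qquad s_n=\prod_{k<n}(1-t_k).$$

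The sequence $\{\lambda_n\}$ lies in $(0,1)$, has bounded variation, and satisfies (i) and (ii).

Since $1-t\ge e^{-2t}$ on $[0,1/2]$, we have $s_n\ge e^{-j-1}$ for $n\le n_j$. Hence $s_{n_j-1}$ is at distance at least $2\sigma_j$ from both of its neighbors in the decreasing sequence $\{s_n\}$. The functions

$$\chi_j(s)=\max\{0,\ \sigma_j-|s-s_{n_j-1}|\}$$

therefore have disjoint supports in $(0,\infty)$, and $\chi_j(s_n)=0$ unless $n=n_j-1$. The map $s\mapsto(\chi_j(s))_j$ is $1$-Lipschitzian into $\ell^2$. Consequently

$$F(s,(v^j)_j)=\big(s,(v^j-\chi_j(s)z_0)_j\big)$$

is $2$-Lipschitzian and $\frac12$-strongly monotone, and $F0=0$.

The sequence (1.2) has the form $x_n=(s_n,(v_n^j)_j)$, where

$$v^j_n=0\ \ (n<n_j),\qquad v^j_{n_j}=t_{n_j-1}\sigma_jz_0,\qquad v^j_{n+1}=(1-t_n)S_{\alpha_n}v_n^j\ \ (n\ge n_j).$$

We now select the $n_j$ successively. By (3.1), we can let $n_j\to\infty$ through multiples of $N$ in such a way that $\alpha_{n_j+k}\to a_k$ for $0\le k<\ell_j$. At the same time,

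$$t_{n_j-1}\to\mu2^{-j},\qquad t_{n_j+k}=\mu2^{-n_j-k-2}\to0\quad(0\le k<\ell_j).$$

By continuity, $v^j_{n_j+\ell_j}\to\mu2^{-j}\sigma_jz_{\ell_j}$. Fix $n_j$ so large that $\|v^j_{n_j+\ell_j}\|>j$. Later choices do not affect this vector, so $\{x_n\}$ is unbounded. □

**Remark 3.4.** The hypotheses of Theorem 3.1 imply (3.1) with $N=1$, and then $\kappa_*=\liminf\alpha_n$ by Proposition 4.1. Boundedness for $x_0\in\mathrm{Fix}(T)$ and $\mu<\eta/\widehat L^2$ is proved in [4] without using (iii). So Theorem 3.2(b) contains Theorem 3.1, with its full range of $\mu$, except in the borderline case $\kappa=\liminf\alpha_n$. In that case we add nothing to [4].

**Remark 3.5.** Knowledge of $\mu_0$ can be avoided by replacing $\mu\lambda_n$ with $t_n=\min\{\lambda_n,\|Fy_n\|^{-2}\}$, where $y_n=T_{\alpha_n}x_n$ and $t_n=\lambda_n$ if $Fy_n=0$. Then (3.9) holds from some index on, and step (4), started at that index, gives boundedness. Hence $t_n=\lambda_n$ eventually, and step (5) gives $x_n\to x^*$.

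## 4. Explicit Thresholds, Aperiodic Parameters and the Parallel Algorithm

For a word $a$, define the weighted mean

$$\bar\kappa(a)=\frac{\sum_{k=0}^{N-1}a_k(1-a_k)}{\sum_{k=0}^{N-1}(1-a_k)}.$$

**Proposition 4.1.** *Let $a$ be a word.*

(i) *We have $\min a_k\le\kappa_c(a)\le\bar\kappa(a)$, and the first inequality is strict unless $a$ is constant.*

(ii) *If at most one entry of $a$ is less than $\bar\kappa(a)$, then $\kappa_c(a)=\bar\kappa(a)$. This is always the case for $N\le2$.*

*Proof.* Write $h_k=1-a_k$ and $d_k=h_k(a_k-\kappa)$. Over one period,

$$\sum d_k=(\bar\kappa(a)-\kappa)\sum h_k.$$

A nonzero constant sequence $g$ therefore satisfies (2.4) with $\theta=1-\bar\kappa(a)$. Lemma 2.6 gives the upper bound.

Consider a $(\kappa,a)$-cycle with residual norms $r_k$. No $r_k$ vanishes, since otherwise the orbit would be constant. By Lemmas 2.5 and 2.4(ii), the sum of $d_kr_k^2$ over the cycle is nonpositive, and

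$$r_{k+1}\le u_kr_k,\qquad u_k=\max\{1,2h_k/\theta-1\}.$$

If $\kappa<\min a_k$, all $d_k$ are positive, so no cycle exists.

Suppose that $a$ is not constant, and let $a_m=\max a_k$. As $\kappa\downarrow\min a_k$, all $u_k$ tend to $1$, the negative parts $d_k^-$ tend to $0$, and $d_m$ has a positive limit. Hence, for $\kappa$ close to $\min a_k$,

$$\sum_{k=m}^{m+N-1}d_kr_k^2\ge r_m^2\Big(d_m-(\max_ku_k)^{2N}\sum_{k=0}^{N-1}d_k^-\Big)>0.$$

The same holds with $m$ shifted by any multiple of $N$, so again no cycle exists. This proves (i).

For (ii), let $\kappa<\bar\kappa(a)$, and choose $m$ such that $a_k\ge\bar\kappa(a)$ for all $k\not\equiv m\pmod N$. For these $k$ we have $d_k>0$ and $u_k=1$. Thus $r_{m-N+1}\ge\dots\ge r_m$, and

$$\sum_{k=m-N+1}^md_kr_k^2\ge r_m^2\sum_{k=0}^{N-1}d_k>0.$$

Summing over the cycle gives a contradiction. □

For example, let $\alpha_n$ alternate between $0$ and $1/2$. Theorem 3.1 requires $\kappa=0$, and its condition (iii) fails. The true threshold is $\kappa_*=1/6$.

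If $T$ is linear and $\kappa\le\bar\kappa(a)$, then $T_{a_{N-1}}\cdots T_{a_0}$ is nonexpansive. Indeed, this product is a polynomial in the linear contraction $T_\kappa$. On the unit circle, the squared modulus of that polynomial is

$$\prod_{k=0}^{N-1}\big(1-d_k|1-z|^2/\theta^2\big),$$

which is at most $1$ by the arithmetic–geometric mean inequality. Von Neumann's inequality then gives the claim. The next example shows that nonlinear mappings can nevertheless lower the threshold.

**Example 4.2.** Let $a$ consist of $100$ entries $1/2$ followed by $11$ entries $-1$. Then

$$\kappa_c(a)\le0<\tfrac1{24}=\bar\kappa(a).$$

To prove the first inequality, take an orthonormal sequence $\{f_m\}_{m\in\mathbb Z}$ and put

$$\rho_m=(3/2)^{m\bmod11},\qquad v_m=\rho_m(f_m-f_{m+1}).$$

In the $l$th period, let $g_k=v_{11l}$ at the first $101$ indices, and let $g_k=v_{11l+1},\dots,v_{11l+10}$ at the remaining ten. The sequence $g$ is stationary.

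The sum $H_m$ of the $h_k$ over the indices with $g_k=v_m$ is $52$ if $11\mid m$, and is $2$ otherwise. Since $(3/2)^{10}>57$, for all $m$ we have

$$3\rho_m\ge H_{m+1}\rho_{m+1},\qquad2\rho_{m-1}\ge(2H_m-3)\rho_m.\tag{4.1}$$

If $g_i=g_j$, then $C^1_{ij}(g)=0$. If $g_i=v_m$ and $g_j=v_{m'}$ with $m<m'$, then

$$\sum_{k=i}^{j-1}h_kg_k=\sigma v_m+\sum_{m<l<m'}H_lv_l+\tau v_{m'},\qquad\sigma\ge2,\quad0\le\tau\le H_{m'}-2.$$

For $m'\ge m+2$, substitution in (2.3) gives

$$\tfrac12C^1_{ij}(g)\ge\rho_m(3\rho_m-H_{m+1}\rho_{m+1})+\rho_{m'}\big(2\rho_{m'-1}-(2\tau+1)\rho_{m'}\big).$$

For $m'=m+1$, the same bound holds with $\tau+1$ in place of $H_{m+1}$. In both cases $C^1_{ij}(g)\ge0$ by (4.1). Finally, over one period,

$$\sum d^1_k\|g_k\|^2=50-4\sum_{m=0}^{10}\rho_m^2<0.$$

Lemma 2.6 with $\theta=1$ gives $\kappa_c(a)\le0$.

We next give a sufficient condition that involves no periodicity.

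**Theorem 4.3.** *Let $\kappa<1$, and let $\{\alpha_n\}$ be bounded with $\sup\alpha_n<1$. Put $u_n=\max\{1,2(1-\alpha_n)/(1-\kappa)-1\}$. Suppose that there are $\delta>0$ and a bounded sequence $b_n\ge0$ with*

$$(1-\alpha_n)(\alpha_n-\kappa)+b_n-u_n^2b_{n+1}\ge\delta\quad(n\ge0).\tag{4.2}$$

*Then, for $T$, $F$, $\{\lambda_n\}$ and $x_0$ as in Theorem 3.2, both conclusions of that theorem hold.*

*Proof.* We use the notation of the proof of Theorem 3.2. By Lemma 2.4(ii), $r_{k+1}\le u_kr_k+(2/\theta)\|e_k\|$. Since $\{b_k\}$ and $\{u_k\}$ are bounded, there is a constant $K_1$ such that

$$b_{k+1}r_{k+1}^2\le(u_k^2b_{k+1}+\delta/2)r_k^2+K_1\|e_k\|^2.$$

Together with (4.2), this gives

$$(d_k-\delta/2)r_k^2\ge b_{k+1}r_{k+1}^2-b_kr_k^2-K_1\|e_k\|^2.$$

Summation yields (3.5) with $\delta/2$ in place of $\delta$. Steps (3)–(5) use no other consequence of asymptotic periodicity or of $\kappa<\kappa_*$. □

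The choice $b_n=0$ is the familiar condition $\alpha_n\ge\kappa+\varepsilon$. For a case beyond it, let $T$ be nonexpansive and $\alpha_n\in\{1/2,-1\}$, with any two entries $-1$ separated by at least nine entries $1/2$. The pattern is otherwise arbitrary. Let $\nu(n)$ be the first index $k\ge n$ with $\alpha_k=-1$, or $\infty$ if there is none. Then (4.2) holds with

$$\delta=\tfrac1{40},\qquad b_n=\tfrac9{40}\max\{0,\ 9+n-\nu(n)\}.$$

With exactly seven entries $1/2$ between consecutive entries $-1$, we have $\bar\kappa<0$, and Theorem 3.3 gives divergence for some nonexpansive mapping.

Finally, let $T_i$ be $\kappa_i$-strict pseudo-contractions, $0\le\kappa_i<1$, $i=1,\dots,m$, with a common fixed point. Let $\gamma_i>0$ and $\sum\gamma_i=1$. By [20], $T=\sum\gamma_iT_i$ is a $\kappa$-strict pseudo-contraction with $\kappa=\max\kappa_i$, and $\mathrm{Fix}(T)=\bigcap_i\mathrm{Fix}(T_i)$. Scheme (1.2) for this $T$ is the parallel algorithm of [4]. Theorems 3.2 and 4.3 give the following result.

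**Theorem 4.4.** *Let $\kappa=\max\kappa_i$. Suppose that either (3.1) holds and $\kappa<\kappa_*$, or $\{\alpha_n\}$ satisfies the hypotheses of Theorem 4.3. Let $F$ and $\{\lambda_n\}$ be as in Theorem 3.2. Then, for every $x_0\in H$ and all sufficiently small $\mu>0$, the parallel algorithm converges strongly to the unique solution of $\mathrm{VI}(\bigcap_i\mathrm{Fix}(T_i),F)$.*
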